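# Exact convergence rates of Gauss-Newton reinforcement learning for model predictive control with state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss-Newton reinforcement learning (RL) tunes a model predictive controller (MPC) using only first-order policy derivatives. It converges superlinearly if the state is measured and the policy class is rich. In practice, the MPC receives its state from an estimator, which has parameters of its own. We ask what happens when both are trained together.

We determine the local rate exactly for discounted linear quadratic Gaussian (LQG) problems with a minimal optimal controller. Training the feedback gain or the estimator gain alone converges quadratically. Training both has a strictly positive linear rate, which for a stable regulator is exponentially close to one in the plant order $n$. If the estimator model is trained as well, the full step is unstable for every scalar plant. A damped step, however, achieves the rate $1-(1-\gamma)/(4n)$ for every plant, where $\gamma$ is the discount factor. This dependence on $n$ and $\gamma$ is optimal up to a constant. For single-input single-output plants, we also bound the suboptimality of every minimal stabilizing controller by its Gauss-Newton decrement.

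## 1. Introduction

An MPC computes each input by optimizing a predicted trajectory that starts at the current state. Its cost and model can be tuned for closed-loop performance by RL (Gros and Zanon, 2020). Since every transition requires an optimization, the number of parameter updates matters. Kordabad et al. (2022) obtained superlinear convergence with an approximate policy Hessian. Brandner, Gros and Lucia (2025) showed that its Gauss-Newton part suffices. Both results assume that the policy class contains the optimal state feedback.

The state of a process is rarely measured in full. The agent then consists of an MPC and an estimator, and RL can tune both (Esfahani et al., 2021). No such agent reproduces the optimal state feedback. In the LQG case, however, the class contains the best of all measurement-based controllers, and its two parts can be designed separately. This leads to our question: **does the separation principle preserve the superlinear convergence of Gauss-Newton RL, and if not, what is the rate?**

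For linear state feedback, the Gauss-Newton step is policy iteration (Hewer, 1971; Fazel et al., 2018). For output feedback, it is an iteration of Anderson-Moore type (Mäkilä and Toivonen, 1987), and Duan et al. (2023) bound its convergence to stationary points for static gains. For dynamic controllers, the LQG cost has saddle points and can have an arbitrarily ill-conditioned Hessian (Tang et al., 2023). It is not gradient dominated (Mohammadi et al., 2021), although it has no spurious local minima at full order (Zheng and Tang, 2026). Fallah et al. (2025) recover gradient dominance by passing to history-based policies.

The closest convergence result is due to Kraisler and Mesbahi (2024). In continuous time, they prove local linear convergence of gradient descent in a Gramian-based metric. Their step size and rate are not explicit. They also assume, on empirical grounds, that the kernel of the Hessian consists only of coordinate changes. We are not aware of an exact rate, or of a rate that is uniform over plants, for these methods.

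Our contributions are threefold:

1. We compute the rate when the two gains are trained. It is the cosine of an angle between two spaces of transfer functions, and it is never zero.
2. We compute the spectrum when the estimator model is trained as well. The kernel property assumed by Kraisler and Mesbahi follows in our setting from minimality. The condition number is below $4n/(1-\gamma)$ for every plant, which is sharp within a factor of eight.
3. We derive a gradient dominance inequality in the Gauss-Newton metric for single-input single-output plants. Its constant depends only on closed-loop poles.

Section 2 states the problem and Section 3 contains the results. Sections 4 and 5 treat a scalar plant and a tank cascade, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Linear quadratic Gaussian control

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are independent and white. The reward is $-\frac12(x^\top Q_xx+u^\top Q_uu)$, and $J$ is its expected sum with discount factor $0<\gamma<1$. All weights and covariances are positive definite, $(A,B)$ is stabilizable, and $(C,A)$ is detectable.

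Let $P$ and $\Sigma$ be the stabilizing solutions of
$$
\begin{aligned}
P&=Q_x+\gamma A^\top PA-K^{\star\top}WK^\star, & W&=Q_u+\gamma B^\top PB, & K^\star&=-\gamma W^{-1}B^\top PA,\\
\Sigma&=\Sigma_w+A\Sigma A^\top-L^\star SL^{\star\top}, & S&=\Sigma_v+C\Sigma C^\top, & L^\star&=A\Sigma C^\top S^{-1}.
\end{aligned}
$$
Put $A_c=A+BK^\star$, $A_o=A-L^\star C$ and $\bar S=S/(1-\gamma)$. The *regulator poles* $\lambda_i$ are the eigenvalues of $\sqrt\gamma A_c$, and the *estimator poles* $\mu_j$ are those of $\sqrt\gamma A_o$. They satisfy $|\lambda_i|<1$ and $|\mu_j|<\sqrt\gamma$.

We take $x_0\sim\mathcal N(0,\Sigma)$, independent of the noise. The Kalman predictor is then time invariant:
$$\hat x_{t+1}=A\hat x_t+Bu_t+L^\star\nu_t,\qquad \nu_t=y_t-C\hat x_t,\qquad \hat x_0=0 .$$
The innovations $\nu_t$ are white with covariance $S$ and do not depend on the controller. The input $u_t=K^\star\hat x_t$ is optimal among all functions of $y_0,\dots,y_{t-1}$ (Åström, 1970). Its value is denoted by $J^\star$.

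### 2.2. Model predictive control with a state estimator as policy

A linear quadratic MPC without inequality constraints applies a linear gain to the state estimate $\xi_t$. The agent is therefore
$$u_t=K\xi_t,\qquad \xi_{t+1}=\hat A\xi_t+Bu_t+L(y_t-C\xi_t),\qquad \xi_0=0, \tag{1}$$
with parameters $\theta=(K,L,\hat A)$ and optimum $\theta^\star=(K^\star,L^\star,A)$. Every gain can occur: adding $u_0^\top\Theta x_0$ to the cost of the exact MPC with terminal weight $P$ gives $K=K^\star-W^{-1}\Theta$. Errors in the estimator's copies of $B$ and $C$ can be absorbed into $\hat A$.

As a map from $y$ to $u$, the agent has the realization $(A_\theta,L,K)$ with $A_\theta=\hat A+BK-LC$. It is *minimal* if this realization is controllable and observable. It is *admissible* if $\sqrt\gamma$ times the closed-loop matrix is Schur stable.

We obtain a Markov decision process by treating the memory update as part of the action, as in Peshkin et al. (1999). The state is $s=(x,\xi,y)$, the action is $a=(u,\xi^+)$, and (1) defines the policy $\pi_\theta$. Write $|u|_W^2=u^\top Wu$. For admissible agents, completion of squares gives
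$$Q^{\pi_\theta}(s,a)=-\tfrac12x^\top Px+\mathrm{const}-\tfrac12\,\mathbb E\Big[\sum_t\gamma^t|u_t-K^\star x_t|_W^2\,\Big|\,s_0=s,\ a_0=a\Big]. \tag{2}$$
Since $x_t-\hat x_t$ is independent of past measurements, it also gives
$$J^\star-J(\theta)=\tfrac12\,\mathbb E\sum_t\gamma^t|u_t-K^\star\hat x_t|_W^2. \tag{3}$$

### 2.3. Gauss-Newton policy optimization

With $\mathbb E_s$ denoting the expected discounted sum along the closed loop, the matrix of Brandner et al. (2025) and the associated update are
$$M_2(\theta)=\mathbb E_s\big[\nabla_\theta\pi_\theta^\top\,\nabla_a^2Q^{\pi_\theta}\,\nabla_\theta\pi_\theta\big],\qquad \theta_{k+1}=\theta_k-\alpha M_2(\theta_k)^{-1}\nabla J(\theta_k). \tag{4}$$
Their convergence theorem concerns exact expectations and the full step $\alpha=1$. We also use exact expectations and allow any $\alpha>0$.

The Jacobian of the update at $\theta^\star$ is $I-\alpha\Lambda$, where
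$$\Lambda=M_2(\theta^\star)^{-1}\nabla^2J(\theta^\star).$$
We call its spectral radius the *local rate*. A positive rate rules out the one-step estimate $\|\theta_{k+1}-\theta^\star\|=o(\|\theta_k-\theta^\star\|)$.

Parameters that are not trained stay at their optimal values, and both quadratic forms are restricted to the trained directions. If $\theta$ is a smooth function of physical parameters with injective Jacobian, the forms are restricted to the range of that Jacobian, because $\nabla J(\theta^\star)=0$. Only this subspace affects the rate.

## 3. Gauss-Newton policy optimization with state estimation

### 3.1. The Gauss-Newton matrix and the policy Hessian

The following assumption holds throughout.

**Assumption 1.** The optimal agent $\theta^\star$ is minimal.

Since $A_{\theta^\star}=A_c-L^\star C=A_o+BK^\star$, this is equivalent to positive definiteness of the Gramians
$$X=\gamma A_cXA_c^\top+\gamma L^\star\bar SL^{\star\top},\qquad Y=\gamma A_o^\top YA_o+K^{\star\top}WK^\star .$$
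The proof of Lemma 1 shows that it is also equivalent to invertibility of $M_2(\theta^\star)$, which (4) requires. Define
$$
\begin{aligned}
F_c&=\sqrt\gamma X^{-1/2}A_cX^{1/2}, & G_c&=\sqrt\gamma X^{-1/2}L^\star\bar S^{1/2}, & \Phi(\zeta)&=(I-\zeta F_c)^{-1}G_c,\\
F_o&=\sqrt\gamma Y^{1/2}A_oY^{-1/2}, & G_o&=W^{1/2}K^\star Y^{-1/2}, & \Psi(\zeta)&=G_o(I-\zeta F_o)^{-1}.
\end{aligned}
$$
Then
$$F_cF_c^\top+G_cG_c^\top=I,\qquad F_o^\top F_o+G_o^\top G_o=I, \tag{5}$$
so the Taylor coefficients satisfy $\sum_t\Phi_t\Phi_t^\top=\sum_t\Psi_t^\top\Psi_t=I$.

Matrices carry the Frobenius norm. A power series $f$ has the norm $\|f\|^2=\sum_t\|f_t\|^2$, which is its mean square on the unit circle. For a signal $z$, write $\tilde z(\zeta)=\sum_t\gamma^{t/2}z_t\zeta^t$. Whiteness of $\nu$ gives
$$\tilde z=f\tilde\nu\quad\Longrightarrow\quad \mathbb E\sum_t\gamma^t|z_t|^2=\|f\bar S^{1/2}\|^2. \tag{6}$$

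We represent a parameter variation $\delta\theta$ by
$$\Delta=(\Delta_K,\Delta_L,\Delta_A)=\big(W^{1/2}\delta K\,X^{1/2},\ \sqrt\gamma\,Y^{1/2}\delta L\,\bar S^{1/2},\ \sqrt\gamma\,Y^{1/2}\delta\hat A\,X^{1/2}\big)$$
and define
$$\mathcal T\Delta=\Delta_K\Phi+\Psi\Delta_L+\zeta\,\Psi\Delta_A\Phi .$$

**Lemma 1.** *At the optimum,*
$$-M_2[\delta\theta,\delta\theta]=\|\Delta\|^2,\qquad -\nabla^2J[\delta\theta,\delta\theta]=\|\mathcal T\Delta\|^2 .$$
*Hence $\Lambda=\mathcal T^*\mathcal T$ in the coordinates $\Delta$.*

**Proof.** Change the initial action by $(\delta u,B\delta u+\eta)$ and follow $\pi_{\theta^\star}$ afterwards. For $t\ge1$, the error $\xi_t-x_t$ changes by $A_o^{t-1}\eta$, and $u_t-K^\star x_t=K^\star(\xi_t-x_t)$. By (2), the form $-\nabla_a^2Q$ takes the value
$$|\delta u|_W^2+\gamma\,\eta^\top Y\eta \tag{7}$$
on this variation. The policy derivative corresponds to $\delta u=\delta K\hat x_t$ and $\eta=\delta\hat A\hat x_t+\delta L\nu_t$. The vectors $\hat x_t$ and $\nu_t$ are uncorrelated, with discounted second moments $X$ and $\bar S$. Summing (7) proves the first identity.

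For general $\theta$, we have
$$
\begin{aligned}
u_t-K^\star\hat x_t&=(K-K^\star)\xi_t+K^\star(\xi_t-\hat x_t),\\
\xi_{t+1}-\hat x_{t+1}&=(A-LC)(\xi_t-\hat x_t)+(\hat A-A)\xi_t+(L-L^\star)\nu_t .
\end{aligned}
$$
The residual in (3) is smooth in $\theta$ in the discounted mean-square norm and vanishes at $\theta^\star$. Its derivative there is
$$z_t=\delta K\hat x_t+K^\star d_t,\qquad d_{t+1}=A_od_t+\delta\hat A\hat x_t+\delta L\nu_t,\qquad d_0=0. \tag{8}$$
Thus $-\nabla^2J[\delta\theta,\delta\theta]=\mathbb E\sum_t\gamma^t|z_t|_W^2$. Transforming (8) and $\hat x_{t+1}=A_c\hat x_t+L^\star\nu_t$ gives $W^{1/2}\tilde z=\zeta(\mathcal T\Delta)\bar S^{-1/2}\tilde\nu$. Now apply (6). ∎

For $Z\in\mathbb R^{n\times n}$, define
$$V_1Z=(G_oZ,\,0,\,F_oZ),\qquad V_2Z=(0,\,ZG_c,\,ZF_c),\qquad \mathcal PZ=\Psi Z\Phi .$$
By (5), $V_1$ and $V_2$ are isometries. The operator $\mathcal S=V_1^*V_2$ acts as $Z\mapsto F_o^\top ZF_c$ and has eigenvalues $\lambda_i\mu_j$. Therefore $\mathcal R=(I-\mathcal S)^{-1}$ exists.

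**Lemma 2.** *We have $\mathcal TV_1=\mathcal TV_2=\mathcal P$ and*
$$\mathcal T^*\mathcal T=I+V_1\mathcal R^*V_2^*+V_2\mathcal RV_1^*. \tag{9}$$

**Proof.** The first claim follows from $\Psi=G_o+\zeta\Psi F_o$ and $\Phi=G_c+\zeta F_c\Phi$.

The coefficients of $\mathcal T\Delta$ are $\Delta_K\Phi_t+G_oE_t$, where $E_0=\Delta_L$ and $E_{t+1}=F_oE_t+\Delta_A\Phi_t$. By (5),
$$\|(\mathcal T\Delta)_t\|^2+\|E_{t+1}\|^2-\|E_t\|^2=\|\Delta_K\Phi_t\|^2+\|\Delta_A\Phi_t\|^2+2\langle E_t\Phi_t^\top,V_1^*\Delta\rangle .$$
Summing over $t$ gives $\|\mathcal T\Delta\|^2=\|\Delta\|^2+2\langle Z,V_1^*\Delta\rangle$ with $Z=\sum_tE_t\Phi_t^\top$. The recursions for $E_t$ and $\Phi_t$ imply
$$Z=\Delta_LG_c^\top+\Delta_AF_c^\top+F_oZF_c^\top=V_2^*\Delta+\mathcal S^*Z .$$
Hence $Z=\mathcal R^*V_2^*\Delta$, which proves (9). ∎

### 3.2. Training the feedback gain and the estimator gain

Let $\mathbb P_k$ denote the polynomials of degree at most $k$. Put $\chi_c=\prod_i(1-\lambda_i\zeta)$ and $\chi_o=\prod_j(1-\mu_j\zeta)$.

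**Theorem 1.** *Fix $\hat A=A$.*

*(a) If only $K$ or only $L$ is trained, then $\Lambda=I$, and the full step converges locally quadratically.*

*(b) If both are trained, the extreme eigenvalues of $\Lambda$ are $1\pm\sigma$, where $0<\sigma\le1$ and*
$$1-\sigma\le\prod_i|\lambda_i|^{2/p}+\prod_j|\mu_j|^{2/m}. \tag{10}$$
*The local rate is $|1-\alpha|+\alpha\sigma\ge\sigma$.*

*(c) If moreover $m=p=1$, the eigenvalues are $1\pm\sigma_1,\dots,1\pm\sigma_n$. Here the $\sigma_k$ are the cosines of the principal angles between $\mathbb P_{n-1}/\chi_c$ and $\mathbb P_{n-1}/\chi_o$, and*
$$\prod_k(1-\sigma_k^2)=\prod_{i,j}\left|\frac{\lambda_i-\mu_j}{1-\lambda_i\bar\mu_j}\right|^2. \tag{11}$$

**Proof.** (a) The maps $\mathcal T_K:\Delta_K\mapsto\Delta_K\Phi$ and $\mathcal T_L:\Delta_L\mapsto\Psi\Delta_L$ are isometries. By Lemma 1, the smooth update map has zero Jacobian at the optimum.

(b) With $\mathcal C=\mathcal T_K^*\mathcal T_L$, we have
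$$\Lambda=\begin{pmatrix}I&\mathcal C\\ \mathcal C^*&I\end{pmatrix}.$$
Its extreme eigenvalues are $1\pm\sigma$, where $\sigma\le1$ is the operator norm of $\mathcal C$.

Suppose that $\mathcal C=0$. Taking matrix units for $\Delta_K$ and $\Delta_L$ shows that every entry of $\Phi$ is orthogonal to every entry of $\Psi$. A left eigenvector $h^\top F_c=\lambda_1h^\top$ gives $h^\top\Phi=h^\top G_c/(1-\lambda_1\zeta)$, and $h^\top G_c\ne0$ by (5). Thus the complex span of the entries of $\Phi$ contains $1/(1-\lambda_1\zeta)$. Likewise, that of $\Psi$ contains $1/(1-\mu_1\zeta)$. Their inner product is $1/(1-\lambda_1\bar\mu_1)\neq0$, a contradiction.

The number $1+\sigma$ is also the largest eigenvalue of $\mathcal T_K\mathcal T_K^*+\mathcal T_L\mathcal T_L^*$. Testing on the constant function $hg^\top$, with unit vectors $h\in\mathbb R^m$ and $g\in\mathbb R^p$, gives
$$1+\sigma\ge|G_cg|^2+|G_o^\top h|^2 .$$
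By (5), the matrix $I_p-G_c^\top G_c$ is positive semidefinite with determinant $(\det F_c)^2$. Hence some $g$ has $|G_cg|^2\ge1-|\det F_c|^{2/p}$. The same argument for $h$ proves (10).

(c) The entries of $\Phi$ and $\Psi$ are orthonormal bases of the two spaces, so the singular values of $\mathcal C$ are the stated cosines. The left side of (11) is the Gram determinant of the union of any two bases, divided by their separate Gram determinants. For distinct poles, use the bases $1/(1-\lambda_i\zeta)$ and $1/(1-\mu_j\zeta)$ and Cauchy's formula
$$\det\Big[\frac1{1-z_i\bar z_j}\Big]=\frac{\prod_{i<j}|z_i-z_j|^2}{\prod_{i,j}(1-z_i\bar z_j)} .$$
Repeated poles follow by continuity, using the bases $\zeta^k/\chi_c$ and $\zeta^k/\chi_o$. ∎

If $A_c$ is Schur stable, (10) gives $1-\sigma\le\gamma^{n/p}+\gamma^{n/m}$. For fixed $m$, $p$ and $\gamma$, the slowest mode then needs a number of updates per digit that is exponential in $n$, for every plant and every constant step size. The angles in (c) are known in system identification as subspace angles between autoregressive models (De Cock and De Moor, 2002).

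### 3.3. Training the gains and the estimator model

Now let all of $\theta$ be trained. Changes of the agent's state coordinates leave $J$ unchanged. They generate a manifold $\mathcal O$ of optimal agents through $\theta^\star$. Define
$$\tau=\lambda_{\max}(\mathcal R+\mathcal R^*-I).$$

**Theorem 2.**

*(a) The kernel of $\Lambda$ is the tangent space of $\mathcal O$ and has dimension $n^2$.*

*(b) The other $n(m+p)$ eigenvalues are those of $I+\mathcal P\mathcal P^*$ on the range of $\mathcal T$. The smallest is exactly $1$ and the largest is exactly $1+\tau$.*

*(c) With $\beta_{ij}=\operatorname{Re}\frac{1+\lambda_i\mu_j}{1-\lambda_i\mu_j}>0$,*
$$\max\Big\{\max_{i,j}\beta_{ij},\ \frac{\sum_{i,j}\beta_{ij}}{n(m+p)}\Big\}\le\tau\le\min\Big\{\sum_i\frac{1+|\lambda_i|}{1-|\lambda_i|},\ \sum_j\frac{1+|\mu_j|}{1-|\mu_j|}\Big\}. \tag{12}$$
*In particular, $1+\tau<4n/(1-\gamma)$.*

**Proof.** Put $U=\mathcal T^*\mathcal P$. Lemma 2 and $I+\mathcal R^*\mathcal S^*=\mathcal R^*$ give
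$$U=\Lambda V_1=\Lambda V_2=V_1\mathcal R^*+V_2\mathcal R .$$
It follows that $\mathcal P^*\mathcal P=V_1^*U=\mathcal R+\mathcal R^*-I$, so $\tau$ is the squared operator norm of $\mathcal P$.

(a) If $\Lambda\Delta=0$, then $U^*\Delta=0$. Hence $Z:=\mathcal RV_1^*\Delta$ equals $-\mathcal R^*V_2^*\Delta$, and (9) gives $\Delta=(V_1-V_2)Z$. The kernel therefore has dimension at most $n^2$.

It contains the tangent space of $\mathcal O$. In terms of the realization, the tangent vectors are $(ZA_{\theta^\star}-A_{\theta^\star}Z,\ ZL^\star,\ -K^\star Z)$. If such a vector vanishes, then $ZA_{\theta^\star}^tL^\star=0$ for all $t$, so $Z=0$ by controllability. The tangent space thus has dimension $n^2$.

(b) By (9),
$$\Lambda(\Lambda-I)=U\mathcal R^*V_2^*+U\mathcal RV_1^*=UU^* .$$
This reads $\mathcal T^*(\mathcal T\mathcal T^*-I-\mathcal P\mathcal P^*)\mathcal T=0$. Since the range of $\mathcal P$ lies in that of $\mathcal T$, we obtain
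$$\mathcal T\mathcal T^*=I+\mathcal P\mathcal P^*\quad\text{on the range of }\mathcal T. \tag{13}$$
The operators $\mathcal T\mathcal T^*$ and $\Lambda$ have the same nonzero eigenvalues. It remains to show that $1$ is one of them.

The equation $G_o^\top h_1+F_o^\top h_2=0$ has an $m$-dimensional solution space. Since $G_o\ne0$, some solution has $h_2\neq0$. Likewise, $G_cg_1+F_cg_2=0$ has a solution with $g_2\ne0$. The nonzero variation
$$\Delta=(h_1g_2^\top,\ h_2g_1^\top,\ h_2g_2^\top)$$
satisfies $V_1^*\Delta=V_2^*\Delta=0$. By (9), $\Lambda\Delta=\Delta$.

(c) At a complex eigenvector of $\mathcal S$ for $\lambda_i\mu_j$, the Rayleigh quotient of $\mathcal R+\mathcal R^*-I$ is $\beta_{ij}$. This positive semidefinite operator has trace $\sum_{i,j}\beta_{ij}$ and rank at most $n(m+p)$. Both lower bounds follow.

For $|\zeta|=1$, (5) gives $\Psi^*\Psi=(I-\zeta F_o)^{-1}+(I-\bar\zeta F_o^\top)^{-1}-I$. Taking the trace,
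$$\|\Psi(\zeta)\|^2=\sum_j\operatorname{Re}\frac{1+\zeta\mu_j}{1-\zeta\mu_j}\le\sum_j\frac{1+|\mu_j|}{1-|\mu_j|}.$$
Together with $\|Z\Phi\|=\|Z\|$, this proves one upper bound. The other is symmetric. Finally, $|\mu_j|<\sqrt\gamma$ yields $1+\tau<2n/(1-\sqrt\gamma)<4n/(1-\gamma)$. ∎

Once coordinate changes are removed, the Gauss-Newton matrix therefore never overestimates the curvature. This removes the slow modes of Theorem 1, but it makes the full step too long.

**Corollary 1.** *Transversally to $\mathcal O$, the local rate is $q=\max\{|1-\alpha|,|1-\alpha(1+\tau)|\}$.*

*(a) If $q<q'<1$, all iterates started sufficiently close to $\theta^\star$ converge to a point of $\mathcal O$ with error $O(q'^k)$.*

*(b) The best rate is $\tau/(2+\tau)$, attained at $\alpha=2/(2+\tau)$. The step $\alpha=(1-\gamma)/(4n)$ gives $q=1-(1-\gamma)/(4n)$ for every plant.*

*(c) If some product $\lambda_i\mu_j$ is real and positive, then $\theta^\star$ is an unstable fixed point of the full step.*

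**Proof.** The formula for $q$ and part (b) follow from Theorem 2.

For (a), choose local coordinates $(\vartheta,e)$ in which $\mathcal O=\{e=0\}$ and the $e$-directions at $\theta^\star$ span the range of $\Lambda$. Measure $e$ in the norm of Lemma 1, for which $\Lambda$ is self-adjoint. The update is smooth and fixes every point $(\vartheta,0)$. In a small neighborhood, it therefore satisfies $|e^+|\le q'|e|$ and $|\vartheta^+-\vartheta|\le c|e|$ for a constant $c$. Summing the geometric series shows that nearby iterates remain in this neighborhood and converge.

In (c), (12) gives $\tau>1$, so the Jacobian has the eigenvalue $-\tau<-1$. ∎

**Remark 1.** The input may also use the current measurement, $u_t=K\xi_t+K_0(y_t-C\xi_t)$, with optimum $K_0^\star=K^\star\Sigma C^\top S^{-1}$. Lemma 1 then holds with $L^\star+BK_0^\star$ in $X$ and $G_c$, and with $K^\star-K_0^\star C$ in $Y$ and $G_o$. The additional variation $\delta K_0\nu_t$ is uncorrelated with the other terms of $\delta u$ and $z_t$, so it adds the same square to both forms. Theorem 2 carries over with $mp$ further eigenvalues equal to one.

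### 3.4. Gradient dominance in the Gauss-Newton metric

For $m=p=1$, the lower eigenvalue bound has a consequence far from the optimum. Let $A_{\rm cl}$ be the closed-loop matrix of an admissible agent and define
$$\chi=\det(I-\zeta\sqrt\gamma A_{\rm cl}),\qquad \varphi=\frac{\chi_c\chi_o}{\chi},\qquad \Gamma(\theta)=\frac{\max_{|\zeta|=1}|\varphi|}{\min_{|\zeta|=1}|\varphi|}.$$

**Theorem 3.** *Let $m=p=1$. Every admissible minimal agent satisfies $M_2(\theta)\prec0$ and*
$$J^\star-J(\theta)\le\tfrac12\,\Gamma(\theta)^4\;\nabla J(\theta)^\top\big(-M_2(\theta)\big)^{-1}\nabla J(\theta). \tag{14}$$

**Proof.** *The performance gap.* Write the transfer functions of plant and agent, acting on transformed signals, as $N_0/D_0$ and $\kappa=N/D$. Here $D_0=\det(I-\zeta\sqrt\gamma A)$ and $D=\det(I-\zeta\sqrt\gamma A_\theta)$. All four polynomials lie in $\mathbb P_n$, the numerators vanish at zero, and $\chi=D_0D-N_0N$. At $\theta^\star$, we have $\chi=\chi_c\chi_o$.

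The matrix determinant lemma, applied to the Kalman predictor, gives
$$D_0\tilde y=N_0\tilde u+\chi_o\tilde\nu,\qquad \chi_o(\tilde u-K^\star\tilde{\hat x})=D^\star\tilde u-N^\star\tilde y .$$
Hence $\tilde y=(D\chi_o/\chi)\tilde\nu$. By (3) and (6),
$$J^\star-J=\tfrac12W\bar S\|r\|^2,\qquad r=\frac{D^\star N-N^\star D}{\chi}=\frac{D^\star\kappa-N^\star}{D_0-N_0\kappa}. \tag{15}$$

*Parameter variations.* The policy applies the matrix $\left(\begin{smallmatrix}0&K\\L&A_\theta\end{smallmatrix}\right)$ to $(y,\xi)$. Its variation $\Xi$ is any matrix with zero upper left entry. With $R=\zeta\sqrt\gamma(I-\zeta\sqrt\gamma A_\theta)^{-1}$, put
$$f=D\,(1,\ KR),\qquad g=D\begin{pmatrix}1\\RL\end{pmatrix},\qquad \Omega(\zeta,\omega)=f(\zeta)\,\Xi\,g(\omega).$$
By minimality, the entries of $f$ and those of $g$ are bases of $\mathbb P_n$. Thus $\Omega$ ranges bijectively over the polynomials of degree at most $n$ in each variable with $\Omega(0,0)=0$. Differentiation gives $\delta\kappa=\Omega(\zeta,\zeta)/D^2$, and hence
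$$\delta r=\varphi\,\Omega(\zeta,\zeta)/\chi. \tag{16}$$

A change $\delta a$ of the initial action changes $\tilde u$ by $D_0f\delta a/\chi$. It therefore changes $\tilde u-K^\star\tilde x$ by $\chi_cf\delta a/\chi$. The transform of $(y,\xi)$ is $(\chi_og/\chi)\tilde\nu$. Equations (2), (4) and (6) now give
$$-M_2[\delta\theta,\delta\theta]=W\bar S\left\|\varphi(\zeta)\varphi(\omega)\frac{\Omega(\zeta,\omega)}{\chi_o(\zeta)\chi_c(\omega)}\right\|^2, \tag{17}$$
where the squared norm is the mean square on the torus. In particular, $M_2\prec0$.

*An extension bound.* The map $\Omega\mapsto\Omega(\zeta,\zeta)$ is onto $\zeta\mathbb P_{2n-1}$. Evaluate (15)–(17) at $\theta^\star$, where $\varphi=1$ and $r=0$. All nonzero eigenvalues of $\Lambda$ are at least one. Taking the preimage of least norm shows that every $b\in\mathbb P_{2n-1}$ has an extension $\Omega$ with
$$\Omega(\zeta,\zeta)=\zeta b(\zeta),\qquad \left\|\frac{\Omega}{\chi_o(\zeta)\chi_c(\omega)}\right\|\le\left\|\frac b{\chi_c\chi_o}\right\|. \tag{18}$$
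This is a statement about polynomials and does not involve the current agent.

*Choice of direction.* The space $\mathcal K=\mathbb P_{2n-1}/\chi$ contains $r_0=r/\zeta$ and is invariant under $h\mapsto(h-h(0))/\zeta$. Its orthogonal complement is therefore invariant under multiplication by $\zeta$. It is then also invariant under multiplication by $\varphi$, which is analytic on the closed disc.

Let $h=b/\chi$ be the orthogonal projection of $r_0/\varphi$ onto $\mathcal K$. Then $\varphi h-r_0\perp\mathcal K$. Choose $\Omega$ by (18). Equation (16) gives $\delta r=\zeta\varphi h$, so
$$|\nabla J^\top\delta\theta|=W\bar S\,|\langle r_0,\varphi h\rangle|=W\bar S\|r\|^2 .$$
The right side of the inequality in (18) is $\|h/\varphi\|\le\|r\|/\min|\varphi|^2$. By (17),
$$-M_2[\delta\theta,\delta\theta]\le W\bar S\,\Gamma^4\|r\|^2 .$$
The Cauchy-Schwarz inequality and (15) prove (14). ∎

The constant in (14) stays bounded as an agent approaches a non-minimal saddle point within the admissible set, although the Euclidean gradient vanishes there. The factor $\frac12$ is sharp, since $\Gamma(\theta^\star)=1$ and $\Lambda$ has the eigenvalue one. The theorem does not prove global convergence, because iterates could lose minimality or their stability margin.

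**Remark 2.** No such pole-dependent bound holds for $m=p=2$. Take $A=\frac12$, $B=C^\top=(1,0)$, and identity weights and covariances. The agent $\xi^+=y_2$, $u=(0,\varepsilon\xi)^\top$ is minimal for $\varepsilon\ne0$. Its poles do not depend on $\varepsilon$, and its performance gap is at least that of the zero input. Up to a constant,
$$-2Q^{\pi_\theta}=x^2+|u|^2+\frac{\gamma(x/2+u_1)^2}{1-\gamma/4}+\gamma\varepsilon^2(\xi^+)^2 .$$
The $u_1$-term contributes nothing to $\nabla J$, because $x$ and $\xi$ are independent and centered. Applying Cauchy-Schwarz to the other two terms gives
$$\nabla J^\top(-M_2)^{-1}\nabla J\le\varepsilon^2\,\mathbb E_s[\xi^2+\gamma y_2^2]\to0\qquad(\varepsilon\to0).$$

### 3.5. Recovering quadratic convergence

Equation (8) shows what $M_2$ omits: the estimator carries the effect of a parameter change into later inputs. This effect can be tracked with the sensitivity recursion of prediction-error identification (Ljung, 1999). Differentiate (1) with the recorded inputs and measurements held fixed:
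$$d_{t+1}=(\hat A-LC)d_t+\delta\hat A\,\xi_t+\delta L(y_t-C\xi_t),\qquad z_t=\delta K\xi_t+Kd_t,\qquad d_0=0 .$$
Define
$$\widetilde M(\theta)[\delta\theta,\delta\theta]=\mathbb E\sum_t\gamma^t\,\nabla_a^2Q^{\pi_\theta}\big[(z_t,Bz_t),(z_t,Bz_t)\big].$$
This matrix still uses only first-order policy derivatives, but it requires the true $B$ in the estimator.

**Corollary 2.** *Suppose that $\nabla^2J(\theta^\star)$ is nonsingular on the trained directions, as in Theorem 1(b) with $\sigma<1$. Then the full step with $\widetilde M$ in place of $M_2$ converges locally quadratically.*

**Proof.** At $\theta^\star$, the recursion is (8). Equation (7) with $\eta=0$ gives $\widetilde M(\theta^\star)=\nabla^2J(\theta^\star)$. Since $A_o$ is stable, $\widetilde M$ is smooth near $\theta^\star$. The update is therefore smooth with zero Jacobian at $\theta^\star$. ∎

## 4. Analytical case study

Let $n=m=p=1$ and $ABC\ne0$. Then Assumption 1 holds, and
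$$\sigma^2=1-\Big(\frac{\lambda-\mu}{1-\lambda\mu}\Big)^2,\qquad \tau=\frac{1+\lambda\mu}{1-\lambda\mu}.$$
Moreover, $A_c=AQ_u/W$ and $A_o=A\Sigma_v/S$, so $\lambda\mu>0$. When all parameters are trained, the full step is thus unstable for every such plant.

For numbers, we add a sensor to the analytical example of Brandner et al. (2025). Take $A=B=C=Q_x=Q_u=1$, $\gamma=0.9$ and $\Sigma_w=\Sigma_v=0.1$. Then $A_c\approx0.41160$ and $A_o\approx0.38197$, and the formulas give the following values.

| Trained parameters | Eigenvalues of $\Lambda$ | Local rate for $\alpha=1$ |
|---|---|---|
| $K$ or $L$ | $1$ | $0$ |
| $\hat A$ | $\tau$ | $0.330$ |
| $K,L$ | $1\pm\sigma$ | $0.99946$ |
| $K,L,\hat A$ | $0,\ 1,\ 1+\tau$ | $1.330$ (unstable) |

The two poles are close, so training both gains takes about 4300 updates per digit. Training all three parameters with $\alpha\approx0.60$ gives the rate $0.40$, or about 2.5 updates per digit.

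## 5. Cascade of stirred tanks

We now show that the uniform bound of Theorem 2 has the correct order. A scaled model of $n$ equal tanks in series is
$$x_1^+=\rho x_1+u+w_1,\qquad x_i^+=\rho x_i+x_{i-1}+w_i\quad(2\le i\le n),\qquad y=x_n+v,$$
with $0<\rho<1$. Take $Q_x=\Sigma_w=I$ and $Q_u=\Sigma_v=1/\varepsilon$.

The Riccati solutions are bounded by $P_0=\sum_t\gamma^t(A^t)^\top A^t$ and $\Sigma_0=\sum_tA^t(A^t)^\top$. Their quadratic terms are therefore $O(\varepsilon)$, and they converge to these bounds as $\varepsilon\to0$. Consequently,
$$K^\star/\varepsilon\to-\gamma e_1^\top P_0A,\qquad L^\star/\varepsilon\to A\Sigma_0e_n,\qquad A_{\theta^\star}\to A .$$
Up to scaling, the only left and right eigenvectors of $A$ are $e_1^\top$ and $e_n$. Since $(P_0)_{1n}>0$ and $(\Sigma_0)_{1n}>0$, the Hautus test shows that the limiting triple is minimal. Assumption 1 thus holds for small $\varepsilon$.

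All poles tend to $\sqrt\gamma\rho$. By (11), training only the gains has a rate $\sigma\to1$, even for fixed $n$ and $\gamma$. For the full parameterization, (12) gives
$$\liminf_{\varepsilon\to0}\tau\ge\frac n2\cdot\frac{1+\gamma\rho^2}{1-\gamma\rho^2}.$$
Letting $\rho\to1$ and using Theorem 2(c), the worst condition number over plants of order $n$ satisfies
$$\frac{n}{2(1-\gamma)}\le\sup\,(1+\tau)\le\frac{4n}{1-\gamma}.$$
By Corollary 1(b), even a step size tuned to each plant cannot improve the worst-case rate beyond $1-O((1-\gamma)/n)$.

## 6. Conclusion and future work

The separation principle does not preserve the superlinear convergence of Gauss-Newton RL. The approximation is exact for the feedback gain and for the estimator gain, but it misses a coupling between them that never vanishes. Training only these gains can be arbitrarily slow. Training the estimator model as well, even if it is already correct, gives a worst-case condition number of order $n/(1-\gamma)$. A damped step then has a local rate that depends on no other plant data.

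These results concern linear plants, unconstrained MPC and exact expectations. Active constraints, nonlinear moving horizon estimation, sampled updates and global convergence of the damped iteration are left for future work.
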